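# Pure Differential Privacy with Dimension-Free Per-Query Error

Claude

*Autonomous unpublished manuscript*

## Abstract

For histograms, pure differential privacy costs a factor of $\log|\mathcal X|$ in the maximum error over all bins, but the error of an individual bin does not depend on the data universe $\mathcal X$. Balcer and Vadhan (ITCS 2018) singled out this *per-query error* and showed how to retain it on a finite computer. We ask whether other families of counting queries behave like histograms in this respect.

We show that all of them do, up to a square. Every family $\mathcal Q$ of counting queries can be released with $(\varepsilon,0)$-differential privacy and per-query error $O(\gamma_2(\mathcal Q)^2/\varepsilon)$, where $\gamma_2$ is the factorization norm. On large datasets even approximate differential privacy requires error $\Omega(\gamma_2(\mathcal Q)/\varepsilon)$. The two notions of privacy are therefore at most quadratically apart, regardless of the size of the universe and the number of queries. Our bound is tight in the worst case, including its dependence on the failure probability. The algorithm adds $O(\log n)$ independent samples of correlated Gaussian noise, each rounded and then multiplied by a different power of two. It can be implemented with fair coins in strict polynomial time.

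## 1 Introduction

*Differential privacy* [DMNS06] comes in a pure form, $(\varepsilon,0)$, and an approximate form, $(\varepsilon,\delta)$. Pure privacy is the stronger guarantee, and its usual price is error that grows with the size of the data universe $\mathcal X$. For example, an approximately private histogram can have error $O(\log(1/\delta)/\varepsilon)$ in all bins simultaneously, while a purely private one needs error $\Omega(\log|\mathcal X|/\varepsilon)$.

Balcer and Vadhan [BV18] drew attention to a second measure of accuracy. An algorithm has *per-query error* $a$ if, for each dataset and each query, the answer to that query is within $a$ of the truth with high probability. Under this measure, purely private histograms have error $O(1/\varepsilon)$ for every $\mathcal X$. Balcer and Vadhan showed that this guarantee is fragile. The factor $\log|\mathcal X|$ returns if the output must be a synthetic dataset, and they designed a compact representation of a dense histogram to avoid it [BV18, Thms. 1.5 and 1.6].

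Histograms are special, because changing one row affects only two bins. For a general family of counting queries, the best approximately private algorithms add *correlated* Gaussian noise, which may live in a space of very high dimension. This leads to the following question.

> *Suppose a family of counting queries has small per-query error under approximate differential privacy. Must it have small per-query error under pure differential privacy, however large the universe and however many the queries?*

A *counting query* is a predicate $q:\mathcal X\to\{0,1\}$, and its value on a dataset $D\in\mathcal X^n$ is $q(D)=\sum_i q(D_i)$. The *factorization norm* $\gamma_2(\mathcal Q)$ of a family $\mathcal Q$ is the least $\gamma$ for which we can write $q(x)=\langle u_q,v_x\rangle$ with $\|u_q\|_2\le\gamma$ and $\|v_x\|_2\le1$. Adding Gaussian noise to $\sum_i v_{D_i}$ gives $(\varepsilon,\delta)$-differential privacy with per-query error $O(\gamma_2(\mathcal Q)\sqrt{\log(1/\delta)}/\varepsilon)$ [NTZ13, ENU20]. Our main result is that the same quantity controls pure privacy.

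**Theorem 1.1** (Dimension-Free Per-Query Error, informal statement of Cor. 4.2 and Thm. 5.1). *For every family $\mathcal Q$ of counting queries, every $n$, $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, there is an $(\varepsilon,0)$-differentially private algorithm for $\mathcal Q$ with:*

- *Per-query error $O(\gamma_2(\mathcal Q)^2\log(1/\beta)/\varepsilon)$, with probability at least $1-\beta$ for each query.*
- *Strict running time polynomial in $|\mathcal Q|$, $|\mathcal X|$, $n$ and $\log(1/(\varepsilon\beta))$.*

The polynomial dependence on $|\mathcal X|$ in the running time comes from computing a factorization, which does not involve the data.

To answer the question we also need a lower bound for approximate privacy. Edmonds, Nikolov and Ullman [ENU20] proved that factorization mechanisms are optimal for mean squared error on large datasets. Per-query accuracy gives no bound on the moments of the error, so we prove a version that needs none.

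**Theorem 1.2** (Pure versus Approximate Privacy, informal statement of Thm. 6.1 and Cor. 6.2). *Let $\varepsilon\le1$, $\delta\ll\varepsilon$ and $n\gg|\mathcal X|/\varepsilon$. If an $(\varepsilon,\delta)$-differentially private algorithm for $\mathcal Q$ has per-query error $A/\varepsilon$ on datasets of size $n$, then:*

- *$\gamma_2(\mathcal Q)=O(A)$.*
- *For datasets of every size, there is an $(\varepsilon,0)$-differentially private algorithm for $\mathcal Q$ with per-query error $O(A^2/\varepsilon)$.*

The theorem compares error bounds that hold for all $n$, as the bounds for histograms do. It makes no claim about approximately private algorithms that are accurate only on small datasets. The square is necessary, and so is the way $\beta$ enters.

**Theorem 1.3** (Tightness, informal statement of Thm. 6.3). *For all large $d$ and all $\beta\le1/8$, there is a family with $\gamma_2(\mathcal Q)^2\le d$ for which $(\varepsilon,0)$-differential privacy on large datasets requires per-query error $\Omega(d\log(1/\beta)/\varepsilon)$.*

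The setting of Theorem 1.1 cannot be relaxed. Histograms have $\gamma_2=1$, so no bound in terms of $\gamma_2$ alone holds for simultaneous error or for synthetic data. No such bound holds for real-valued queries either (Section 6.2).

The closest earlier result is due to Nikolov, Talwar and Zhang [NTZ13]. They bounded the *ratio* between the pure and approximate root mean squared errors by $\sqrt{\log|\mathcal X|}\cdot\mathrm{polylog}|\mathcal Q|$, and examples of Hardt and Talwar [HT10] show that the ratio can grow with $|\mathcal X|$. Theorem 1.2 shows that, for per-query error, the ratio is never more than $O(A)$. Our upper bound is the stronger one when $\gamma_2(\mathcal Q)$ is small compared with these logarithms. For families with large $\gamma_2$, the earlier bounds can be better.

We know of one other route to a dimension-free bound. Beke, Goh, Hatami, Jaffe and Naylor [BGHJN26] recently proved that a Boolean matrix of bounded $\gamma_2$ norm is a signed sum of boundedly many blow-ups of identity matrices. In our terms, the answers to $\mathcal Q$ can be read from boundedly many histograms, and each can be released with the Laplace Mechanism. Their bound on the number of histograms is exponential in a power of $\gamma_2(\mathcal Q)$, and so is the resulting error. Theorem 1.1 replaces this exponential by the optimal polynomial, without decomposing the matrix.

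When the Gaussian noise is independent across queries, Theorem 1.1 follows from the Laplace Mechanism and the inequality $\|w\|_1\le\|w\|_2^2$ for integer vectors. In general the vectors $v_x$ are not integral, and their $\ell_1$ norms can be arbitrarily large. We instead add the noise
$$Z=\lfloor G_0\rceil+2\lfloor G_1\rceil+4\lfloor G_2\rceil+\cdots,$$
where the $G_j$ are independent, suitably scaled samples of the correlated Gaussian noise, and $\lfloor\cdot\rceil$ rounds each coordinate. There are many ways to move $Z$ by an integer vector $w$, because
$$w\;=\;-w+2w\;=\;-w-2w+4w\;=\;\cdots.$$
At each level we can either add $w$ and stop, or subtract $w$ and carry. If we choose by a fair coin, the shift at every level has mean zero. The unbounded part of the Gaussian privacy loss is linear in the shift, so it cancels. What remains is bounded, and level $j$ contributes only with the probability $2^{-j}$ that the carry reaches it. We can therefore make the high levels so small that any fixed coordinate is very likely to round to zero.

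Several ingredients have precedents. Dwork, Kenthapadi, McSherry, Mironov and Naor [DKMMN06] generate one-dimensional geometric noise from independent binary digits. Averaging over the shifts $\pm h$ is the classical way to bound the Gaussian mass of a shifted symmetric set or lattice from below, and our privacy proof is the same computation for a different distribution on shifts. Rounded Gaussians have been used to inherit the guarantee of the Gaussian Mechanism by post-processing, for example in [KP26]. Earlier ways of obtaining pure privacy from a weaker guarantee mix in a uniformly random output [BV18, LWMW25] or, in work of Zou [Zou26], combine a curvature bound on log-probabilities with rare Laplace noise on each bin. Their costs grow with the size of the output space or of the universe.

Our algorithm lists one answer per query. It remains open when exponentially large families admit an efficient compact representation with the accuracy of Theorem 1.1, as histograms do.

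## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\lfloor t\rceil=\lfloor t+1/2\rfloor$, applied to vectors coordinatewise. Thus $\lfloor y+w\rceil=\lfloor y\rceil+w$ whenever $w$ is an integer vector. If $Y$ is a centered Gaussian with variance at most $V$, then
$$\Pr[|Y|\ge t]\le e^{-t^2/(2V)}\qquad\text{for all }t\ge0.\tag{1}$$

### 2.1 Differential Privacy

Two datasets in $\mathcal X^n$ are **neighbors** if they differ in one row.

**Definition 2.1** ([DMNS06, DKMMN06]). An algorithm $\mathcal M$ is **$(\varepsilon,\delta)$-differentially private** if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.

This property is preserved by post-processing. We use two further facts.

**Lemma 2.2** (group privacy; see [BV18, Lemma 2.3]). *If $\mathcal M$ is $(\varepsilon,\delta)$-differentially private and $D,D'$ differ in at most $m$ rows, then $\Pr[\mathcal M(D)\in S]\le e^{m\varepsilon}\big(\Pr[\mathcal M(D')\in S]+\delta/\varepsilon\big)$ for all $S$.*

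**Lemma 2.3** (mixing [BV18, Lemma 3.2]). *Let $\mathcal M,\mathcal M'$ have finite range $\mathcal R$. Suppose $\mathcal M$ is $(\varepsilon,0)$-differentially private, and $\mathcal M'(D)$ is within statistical distance $\delta$ of $\mathcal M(D)$ for all $D$. Consider the algorithm that outputs a uniform element of $\mathcal R$ with probability $\theta$ and otherwise runs $\mathcal M'$. It is $(\varepsilon,0)$-differentially private provided that*
$$\delta\le\frac{e^\varepsilon-1}{e^\varepsilon+1}\cdot\frac{\theta}{1-\theta}\cdot\frac1{|\mathcal R|}.$$

### 2.2 Accuracy

Throughout, $\mathcal X$ and $\mathcal Q$ are finite and $\mathcal Q$ contains a nonconstant query. We identify $\mathcal Q$ with the matrix $(q(x))_{q,x}$, and write $\mathcal Q(D)$ for the vector of true answers.

**Definition 2.4** (following [BV18]). An algorithm $\mathcal M$ has **$(a,\beta)$-per-query accuracy** for a function $f:\mathcal X^n\to\mathbb R^k$ if, for every $D$ and every coordinate $q$,
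$$\Pr\big[|\mathcal M(D)_q-f(D)_q|\le a\big]\ge1-\beta.$$

### 2.3 The Factorization Norm

For a complex matrix $A$, let $\gamma_2(A)$ be the minimum of $\max_q\|u_q\|\cdot\max_x\|v_x\|$ over all representations $A_{qx}=\langle u_q,v_x\rangle$ in a Hilbert space. If $A$ is real, the vectors may be taken in $\mathbb R^r$ for some $r$.

**Lemma 2.5.** *Let $A\circ A'$ denote the entrywise product. Then:*

*i. $\max_{q,x}|A_{qx}|\le\gamma_2(A)$ and $\gamma_2(\operatorname{Im}A)\le\gamma_2(A)$.*

*ii. $\gamma_2(A+A')\le\gamma_2(A)+\gamma_2(A')$.*

*iii. $\gamma_2(A\circ A')\le\gamma_2(A)\,\gamma_2(A')$.*

These facts are standard. Part i follows from Cauchy–Schwarz and from viewing a complex Hilbert space as a real one. Part ii follows by concatenating balanced factorizations, and Part iii by taking tensor products. In particular $\gamma_2(\mathcal Q)\ge1$.

### 2.4 Model of Computation

Sections 3 and 4 allow exact Gaussian samples. Section 5 uses only a Turing machine with fair coins, and its time bounds hold on every execution. A factorization of a rational matrix that attains $\gamma_2$ up to any inverse polynomial accuracy can be computed in deterministic polynomial time by semidefinite programming [LS09].

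## 3 A General Framework for Purifying Gaussian Noise

This section applies to any function $f:\mathcal X^n\to\{0,\dots,N\}^k$. It need not be a sum over rows.

**Definition 3.1.** A matrix $U\in\mathbb R^{k\times r}$ **covers** $f$ if for all neighbors $D,D'$ there is a $v\in\mathbb R^r$ with $\|v\|\le1$ and $f(D)-f(D')=Uv$. We denote the rows of $U$ by $u_q$.

This is the usual condition for the Gaussian Mechanism with noise proportional to $Ug$, where $g\sim\mathcal N(0,I_r)$. The error of that mechanism on coordinate $q$ is proportional to $\|u_q\|$.

---

**Algorithm 3.2.** $\mathtt{CarryMechanism}_{U,\sigma}(D)$ for $D\in\mathcal X^n$, where $U$ covers $f$ and $\sigma=(\sigma_0,\sigma_1,\dots)$ is a sequence of positive reals

1. Let $B$ be the least integer with $2^B>3N$. Sample independent $g_0,\dots,g_{B-1}\sim\mathcal N(0,I_r)$.
2. Let $Z=\sum_{j=0}^{B-1}2^j\lfloor\sigma_jUg_j\rceil$.
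3. Let $y=(f(D)+Z)\bmod 2^B$.
4. Replace each $y_q$ by its representative in $[-N,2^B-N)$, clamp it to $[0,N]$, and release the result.

---

**Theorem 3.3.** *$\mathcal M=\mathtt{CarryMechanism}_{U,\sigma}$ has the following properties:*

*i. The vector $y$, and hence the output, is $(\varepsilon,0)$-differentially private whenever*
$$\varepsilon\ge\sum_{j\ge0}\frac1{2^{j+1}\sigma_j^2}.$$

*ii. For every $D$ and $q$, every positive $s\ge\|u_q\|$ and every integer $t\ge1$,*
$$\Pr\Big[|\mathcal M(D)_q-f(D)_q|>\tfrac32\cdot2^t\Big]\le\exp\Big(-\frac{4^t}{2V}\Big)+\sum_{j\ge t}\exp\Big(-\frac1{8s^2\sigma_j^2}\Big),$$
*where $V=s^2\sum_{j<t}4^j\sigma_j^2$.*

Privacy rests on a random signed binary expansion of the number 1 in which every digit has mean zero.

**Lemma 3.4.** *There is a random vector $(d_0,\dots,d_{B-1})\in\{-1,0,1\}^B$ such that $\sum_j2^jd_j\equiv1\pmod{2^B}$ always, and such that $\mathbb E[d_j]=0$ and $\mathbb E[d_j^2]=2^{-j}$ for every $j$.*

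We first deduce the theorem and then construct the digits.

*Proof of Theorem 3.3 Part i.* Regard $g=(g_0,\dots,g_{B-1})$ as a standard Gaussian vector in $\mathbb R^{rB}$ with density $\varphi$, and define
$$\Phi(g)=\sum_{j<B}2^j\lfloor\sigma_jUg_j\rceil\bmod2^B.$$
Let $D,D'$ be neighbors, and write $w=f(D)-f(D')=Uv$ with $\|v\|\le1$. Using the digits of Lemma 3.4, define the random shift
$$h=(d_0v/\sigma_0,\;\dots,\;d_{B-1}v/\sigma_{B-1})\in\mathbb R^{rB}.$$
Then $\mathbb E[h]=0$ and $\mathbb E\|h\|^2\le\sum_j2^{-j}\sigma_j^{-2}\le2\varepsilon$. Since $w$ is an integer vector, for every $g$ and every possible value of $h$ we have
$$\Phi(g+h)\equiv\sum_{j<B}2^j\lfloor\sigma_jUg_j+d_jw\rceil\equiv\Phi(g)+\Big(\sum_{j<B}2^jd_j\Big)w\equiv\Phi(g)+w\pmod{2^B}.$$

Fix a value $y^*$, and let $S=\{g:f(D)+\Phi(g)\equiv y^*\}$ and $S'=\{g:f(D')+\Phi(g)\equiv y^*\}$. The last display shows that $S'=S+h$ for *every* possible value of $h$. We may therefore average over $h$ and apply Jensen's inequality at each point $g$:
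$$\begin{aligned}
\Pr[g\in S']&=\mathbb E_h\int_S\varphi(g+h)\,dg\\
&=\int_S\varphi(g)\;\mathbb E_h\Big[e^{-\langle g,h\rangle-\|h\|^2/2}\Big]\,dg\\
&\ge\int_S\varphi(g)\;e^{-\langle g,\mathbb Eh\rangle-\mathbb E\|h\|^2/2}\,dg\\
&\ge e^{-\varepsilon}\Pr[g\in S].
\end{aligned}$$
This holds for every ordered pair of neighbors and every $y^*$, so $y$ is $(\varepsilon,0)$-differentially private. Step 4 is post-processing. ∎

*Proof of Theorem 3.3 Part ii.* We claim that, on every execution,
$$|\mathcal M(D)_q-f(D)_q|\le|Z_q|.\tag{2}$$
If $|Z_q|\le N$, then $f(D)_q+Z_q\in[-N,2N]$ is the representative chosen in Step 4, and clamping cannot increase the error. If $|Z_q|>N$, then (2) holds because the error never exceeds $N$.

Let $Y_j=\sigma_j\langle u_q,g_j\rangle$, so that $Z_q=\sum_j2^j\lfloor Y_j\rceil$. The $Y_j$ are independent centered Gaussians with variances at most $s^2\sigma_j^2$. By (1), the stated bound is at least the probability that either $|\sum_{j<t}2^jY_j|\ge2^t$, or $|Y_j|\ge1/2$ for some $j\ge t$. If neither event occurs, the levels $j\ge t$ round to zero, and
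$$|Z_q|\le\Big|\sum_{j<t}2^jY_j\Big|+\sum_{j<t}\frac{2^j}2<\frac32\cdot2^t.\qquad∎$$

*Proof of Lemma 3.4.* Choose $J\in\{0,\dots,B\}$ with $\Pr[J=j]=2^{-j-1}$ for $j<B$ and $\Pr[J=B]=2^{-B}$. For $j<B$, set
$$d_j=\begin{cases}-1&\text{if }j<J\\ +1&\text{if }j=J\\ 0&\text{if }j>J.\end{cases}$$
The sum $\sum_j2^jd_j$ equals $1$ if $J<B$, and equals $1-2^B$ if $J=B$. For every $j<B$ we have $\Pr[J>j]=\Pr[J=j]=2^{-j-1}$, which gives both moments. ∎

## 4 Counting Queries

It remains to choose the scales $\sigma_j$. Theorem 3.3 allows $\sigma_j^{-2}$ to grow almost as fast as $2^j$ at a finite cost in privacy. Linear growth is already enough to make the rounding failures summable.

### 4.1 A Quadratic Bound

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$ and $\ell,s\ge1$, and let $U$ cover $f$ with $\|u_q\|\le s$ for all $q$. Let $T=2^t$ be the least power of two with $T\ge24s^2\ell/\varepsilon$, and set*
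$$\sigma_j^{-2}=8s^2\ell\cdot\begin{cases}3^{\,j-t}&\text{if }j<t\\ j-t+1&\text{if }j\ge t.\end{cases}$$
*Then $\mathtt{CarryMechanism}_{U,\sigma}$ has the following properties:*

*i. It is $(\varepsilon,0)$-differentially private.*

*ii. It has $(72s^2\ell/\varepsilon,\;3e^{-\ell})$-per-query accuracy.*

*iii. If $\ell=2$, every answer has root mean squared error $O(s^2/\varepsilon)$.*

*Proof of i.* Apply Theorem 3.3 Part i, noting that
$$\sum_{j\ge0}\frac1{2^{j+1}\sigma_j^2}\le\frac{4s^2\ell}T\Big(\sum_{i\ge1}(2/3)^i+\sum_{i\ge0}(i+1)2^{-i}\Big)=\frac{4s^2\ell}{T}(2+4)\le\varepsilon.\qquad∎$$

*Proof of ii.* In Theorem 3.3 Part ii we have
$$V\le\frac{T^2}{8\ell}\sum_{i\ge1}(3/4)^i=\frac{3T^2}{8\ell}.$$
So the error exceeds $3T/2$ with probability at most $e^{-4\ell/3}+\sum_{i\ge0}e^{-\ell(i+1)}\le3e^{-\ell}$. Finally, $T<48s^2\ell/\varepsilon$. ∎

*Proof of iii.* Define $Y_j$ as in the proof of Theorem 3.3. The variables $\lfloor Y_j\rceil$ are independent and symmetrically distributed, so $\mathbb E[Z_q^2]=\sum_j4^j\,\mathbb E\lfloor Y_j\rceil^2$. Since $|\lfloor Y_j\rceil|\le2|Y_j|$, the levels $j<t$ contribute at most $4V\le T^2$. For $j=t+i$ with $i\ge0$, inequality (1) gives
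$$\mathbb E\lfloor Y_j\rceil^2\le\sum_{m\ge1}(2m-1)\Pr\big[|Y_j|\ge m-\tfrac12\big]\le\sum_{m\ge1}(2m-1)e^{-2(i+1)(2m-1)^2}\le2e^{-2(i+1)}.$$
These levels contribute at most $2T^2\sum_{i\ge0}4^ie^{-2(i+1)}\le T^2$. The claim follows from (2). ∎

**Corollary 4.2.** *For every family $\mathcal Q$ of counting queries, every $n$ and all $\varepsilon,\beta\in(0,1]$, there is an $(\varepsilon,0)$-differentially private algorithm with $(a,\beta)$-per-query accuracy for $\mathcal Q$, where*
$$a=\frac{288\,\gamma_2(\mathcal Q)^2}{\varepsilon}\ln\frac3\beta.$$

*Proof.* Write $q(x)=\langle u_q,v_x\rangle$ with $\|u_q\|\le2\gamma_2(\mathcal Q)$ and $\|v_x\|\le1/2$, and let $U$ have rows $u_q$. Replacing a row $x'$ of the dataset by $x$ changes $\mathcal Q(D)$ by $U(v_x-v_{x'})$, so $U$ covers $\mathcal Q$. Apply Theorem 4.1 with $N=n$, $s=2\gamma_2(\mathcal Q)$ and $\ell=\ln(3/\beta)$. ∎

### 4.2 Adapting to the Query and the Failure Probability

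The scales above are tuned to one failure probability and to the longest row of $U$. At a polylogarithmic cost, a single choice of scales works for every $\beta$, and the error of each query depends only on its own row.

**Theorem 4.3.** *Let $\varepsilon\in(0,1]$, let $t_0=\lceil\log_2(1/\varepsilon)\rceil$, and let $U$ cover $f$. Set $\sigma_{t_0+i}^2=2^{1-i}(1+|i|)^2$ for all integers $i\ge-t_0$. Then $\mathtt{CarryMechanism}_{U,\sigma}$ has the following properties:*

*i. It is $(\varepsilon,0)$-differentially private.*

*ii. For every $D$, $q$ and $\beta\in(0,1]$, with probability at least $1-\beta$ the error on $q$ is $O(\tau\log^2(2\tau)/\varepsilon)$, where $\tau=\max\{1,\|u_q\|^2\}\cdot\ln(4/\beta)$.*

*Proof of i.* The sum in Theorem 3.3 Part i is at most $2^{-t_0-2}\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le\varepsilon$. ∎

*Proof of ii.* Let $s=\max\{1,\|u_q\|\}$ and $\ell=\ln(4/\beta)$, so that $\tau=s^2\ell$. Let $b\ge8$ be the least integer with $2^b\ge16\tau(1+b)^2$. Then $2^b=O(\tau\log^2(2\tau))$. We apply Theorem 3.3 Part ii with $t=t_0+b$.

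For $i\ge8$, the quantity $2^i/(1+i)^2$ grows by a factor of at least $3/2$ when $i$ increases by one. Hence for $m\ge0$,
$$\frac1{8s^2\sigma_{t+m}^2}=\frac{2^{b+m}}{16s^2(1+b+m)^2}\ge(3/2)^m\ell\ge\ell+\frac m2.$$
So the levels $j\ge t$ contribute at most $3e^{-\ell}$ to the failure probability.

For the lower levels, use $1+|b-m|\le(1+b)(1+m/9)$ to get
$$V\le2s^2\,4^{t_0}\,2^b(1+b)^2\sum_{m\ge1}2^{-m}(1+m/9)^2\le4s^2\,4^{t_0}\,2^b(1+b)^2\le\frac{4^t}{4\ell}.$$
These levels contribute at most $e^{-2\ell}$. The total is at most $4e^{-\ell}=\beta$, and $\frac32\cdot2^t\le3\cdot2^b/\varepsilon$. ∎

## 5 Implementation on a Finite Computer

The vector $y$ already takes values in a finite set. We follow the framework of [BV18, Section 3], sampling $y$ approximately and then mixing with a uniform output.

**Theorem 5.1.** *There is an algorithm that takes the matrix $\mathcal Q$, a dataset $D\in\mathcal X^n$ and reciprocals of integers $\varepsilon\le1$ and $\beta\le1/2$, uses only fair coins, and has the following properties:*

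*i. It is $(\varepsilon,0)$-differentially private.*

*ii. It has $\big(O(\gamma_2(\mathcal Q)^2\log(1/\beta)/\varepsilon),\,\beta\big)$-per-query accuracy.*

*iii. Its running time is always at most polynomial in $|\mathcal Q|$, $|\mathcal X|$, $n$ and $\log(1/(\varepsilon\beta))$.*

We use the following sampling lemma, whose proof comes at the end of the section.

**Lemma 5.2.** *Suppose that $U$ is rational with nonzero rows, that $\sigma_0^2,\dots,\sigma_{B-1}^2$ are rational, and that these data have total bit length $L$. Then $Z$ can be sampled to within statistical distance $\delta$ in strict time $\mathrm{poly}(L,\log(1/\delta))$.*

*Proof of Theorem 5.1.* (Construction) Let $k=|\mathcal Q|$ and $\gamma=\gamma_2(\mathcal Q)$. By semidefinite programming, compute rational vectors with $\|u'_q\|\le2\gamma$ and $\|v'_x\|\le1$ such that each residual $\rho_x(q)=q(x)-\langle u'_q,v'_x\rangle$ has magnitude at most $1/k$. With $e_q$ the standard basis of $\mathbb R^{\mathcal Q}$, set
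$$u_q=3\,(u'_q,\,e_q),\qquad v_x=\tfrac13\,(v'_x,\,\rho_x).$$
Then $\langle u_q,v_x\rangle=q(x)$ exactly, $\|v_x\|\le1/2$, and $3\le\|u_q\|\le7\gamma$. So the rational matrix $U$ with rows $u_q$ covers $\mathcal Q$.

Take the scales of Theorem 4.1 with $s^2=\max_q\|u_q\|^2$ and $\ell=\lceil\log_2(9/\beta)\rceil$. Their squares are rational numbers of polynomial bit length. Let $\theta$ be the power of $1/2$ in $(\beta/6,\beta/3]$, and let $\delta=\varepsilon\theta\,2^{-Bk}/3$.

With probability $\theta$, choose $y$ uniformly from $(\mathbb Z/2^B\mathbb Z)^k$. Otherwise compute $y$ as in Algorithm 3.2, sampling $Z$ to within distance $\delta$ by Lemma 5.2. In both cases finish with Step 4.

*Proof of i.* The ideal vector $y$ is $(\varepsilon,0)$-differentially private and has $2^{Bk}$ possible values. Since $(e^\varepsilon-1)/(e^\varepsilon+1)\ge\varepsilon/3$ for $\varepsilon\le1$, Lemma 2.3 applies.

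*Proof of ii.* The ideal algorithm has error above $72s^2\ell/\varepsilon$ on a given query with probability at most $3e^{-\ell}\le\beta/3$. Our output is within statistical distance $\theta+\delta\le2\beta/3$ of the ideal output.

*Proof of iii.* The mixing step uses $\log_2(1/\theta)+Bk$ fair coins. Since $B=O(\log(2n))$, both this number and $\log(1/\delta)$ are polynomially bounded, and Lemma 5.2 gives the claim. ∎

*Proof of Lemma 5.2.* Fix a precision $p$. Write each Gaussian coordinate as $F^{-1}(\xi)$, where $F$ is the standard normal distribution function and $\xi$ is uniform on $(0,1)$. Except with probability $2^{-p}$, the point $\xi$ is at distance at least $2^{-p-1}$ from both endpoints.

On $[2^{-p-2},1-2^{-p-2}]$, the function $F^{-1}$ is bounded by $O(\sqrt p)$ and is $2^{O(p)}$-Lipschitz. So $O(p)$ bits of $\xi$ determine $F^{-1}(\xi)$ to within $2^{-p}$. Binary search with the Taylor series of $F$ finds such an approximation in time $\mathrm{poly}(p)$. If the bits of $\xi$ place it outside this interval, we return $0$.

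Outside the exceptional events, we obtain every $Y_{j,q}=\sigma_j\langle u_q,g_j\rangle$ to within $\eta=2^{O(L)-p}$. Its rounding is correct unless $Y_{j,q}$ is within $\eta$ of a point of $\mathbb Z+1/2$. The density $\psi$ of $Y_{j,q}$ is unimodal and bounded by $2^{O(L)}$, so
$$\sum_{m\in\mathbb Z}\psi(z+m)\le1+\max\psi\le2^{O(L)}\quad\text{for every }z.$$
A given rounding is therefore wrong with probability at most $2^{O(L)}\eta$. By a union bound, some $p=O(L+\log(1/\delta))$ makes the computed vector equal to $Z$ with probability at least $1-\delta$. ∎

## 6 Lower Bounds

### 6.1 Approximate Differential Privacy

As in [BDKT12, ENU20], we first reduce to noise that does not depend on the data. The argument of [ENU20] then studies the covariance of the noise, which need not exist here. We use its characteristic function instead.

**Theorem 6.1.** *Let $\varepsilon\in(0,1]$, $\delta\le\varepsilon/1000$ and $n\ge1001|\mathcal X|/\varepsilon$. If $\mathcal M:\mathcal X^n\to\mathbb R^{\mathcal Q}$ is $(\varepsilon,\delta)$-differentially private and has $(a,1/3)$-per-query accuracy for $\mathcal Q$, then*
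$$a\ge\frac{\gamma_2(\mathcal Q)}{100\,\varepsilon}.$$

*Proof.* Fix $x_0\in\mathcal X$. Let $W$ be the matrix with entries $W_{qx}=q(x)-q(x_0)\in\{-1,0,1\}$ for $x\ne x_0$, and let $W_x$ denote its columns. Some query is nonconstant, so $\gamma_2(W)\ge1$. Hence
$$\gamma_2(\mathcal Q)\le\gamma_2(W)+1\le2\gamma_2(W).$$
Let $m=\lfloor1/\varepsilon\rfloor$, so that $m\ge1/(2\varepsilon)$.

*Step 1: data-independent noise.* Reserve a block of $1001m$ rows for each $x\ne x_0$. For $c\in\{0,\dots,1001\}^{\mathcal X\setminus\{x_0\}}$, let $D_c$ have $x$ in the first $mc_x$ rows of the block of $x$, and $x_0$ in all other rows. Choose $c$ uniformly from $\{1,\dots,1000\}^{\mathcal X\setminus\{x_0\}}$ and let
$$Z=\mathcal M(D_c)-\mathcal Q(D_c).$$
Then $\Pr[|Z_q|\le a]\ge2/3$ for every $q$.

We have $Z\pm mW_x=\mathcal M(D_c)-\mathcal Q(D_{c\mp e_x})$. The datasets $D_c$ and $D_{c\mp e_x}$ differ in $m$ rows, and $c\mp e_x$ is within statistical distance $1/1000$ of $c$. By Lemma 2.2, for every event $S$ and either sign,
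$$\Pr[Z\pm mW_x\in S]\le e\Big(\Pr[Z\in S]+\frac1{1000}+\frac\delta\varepsilon\Big)\le e\Pr[Z\in S]+\frac1{144}.\tag{3}$$

*Step 2: $m\le2a$.* Otherwise the intervals of radius $a$ around $-m$, $0$ and $m$ are disjoint. Choose $q$ and $x$ with $W_{qx}\ne0$. The variable $Z_q$ lies in the middle interval with probability at least $2/3$. By (3), it lies in each of the other two with probability at least $(2/3-1/144)/e>1/6$. These probabilities sum to more than $1$, a contradiction.

*Step 3: a factorization.* Let $\omega=1/(2a)$, $Y_q=e^{\mathrm i\omega Z_q}$ and $\phi_q=\mathbb E[Y_q]$. Then
$$|\phi_q|\ge\operatorname{Re}\phi_q\ge\tfrac23\cos\tfrac12-\tfrac13\ge\tfrac14.$$

Let $p$ and $p_x$ be the densities of $Z$ and $Z+mW_x$ with respect to a common dominating measure. Split
$$p_x=\min\{p_x,e\,p\}+(p_x-e\,p)_+=h_x\,p+r_x\,p_x,$$
where $0\le h_x\le e$ and $0\le r_x\le1$. We have $\mathbb E[h_x(Z)]\le1$, and (3) gives $\mathbb E[r_x(Z+mW_x)]\le1/144$. Therefore
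$$\mathbb E\big[h_x(Z)^2\big]\le e,\qquad\mathbb E\big[r_x(Z+mW_x)^2\big]\le\frac1{144}.$$

Integrate $z\mapsto e^{\mathrm i\omega z_q}$ against both sides of the splitting, and divide by $\phi_q$. With $E_{qx}=e^{\mathrm i\omega mW_{qx}}$, this gives the matrix identity
$$E=H+E\circ R,$$
where
$$H_{qx}=\mathbb E\Big[\frac{Y_q}{\phi_q}\,h_x(Z)\Big],\qquad R_{qx}=\mathbb E\Big[\frac{Y_q}{\phi_q}\,r_x(Z+mW_x)\Big].$$
These entries are inner products of square-integrable random variables, and $|Y_q/\phi_q|\le4$. So $\gamma_2(H)\le4\sqrt e$ and $\gamma_2(R)\le1/3$. Lemma 2.5 now gives $\gamma_2(E)\le4\sqrt e+\gamma_2(E)/3$, and hence $\gamma_2(E)\le10$.

The entries of $W$ lie in $\{-1,0,1\}$, so $\operatorname{Im}E=\sin(\omega m)\cdot W$. Step 2 gives $\omega m\le1$, and thus $\sin(\omega m)\ge0.8\,\omega m\ge1/(5\varepsilon a)$. It follows that $\gamma_2(W)\le50\varepsilon a$, and so $\gamma_2(\mathcal Q)\le100\varepsilon a$. ∎

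Combining this with Corollary 4.2 answers the question of Section 1.

**Corollary 6.2.** *Under the hypotheses of Theorem 6.1, for every dataset size and every $\beta\in(0,1/2]$ there is an $(\varepsilon,0)$-differentially private algorithm with $\big(O(\varepsilon a^2\log(1/\beta)),\,\beta\big)$-per-query accuracy for $\mathcal Q$.*

### 6.2 Pure Differential Privacy

Corollary 4.2 is tight for releasing one histogram for each of $d$ attributes. The proof is a packing argument [HT10] in information-theoretic form.

**Theorem 6.3.** *Let $d\ge1$, $\beta\in(0,1/8]$ and $K=\lfloor1/(4\beta)\rfloor$. Let $\mathcal X=\{0,\dots,K\}^d$, and let $\mathcal Q$ consist of the predicates $q_{i,b}(x)=\mathbf 1[x_i=b]$ for $1\le i\le d$ and $1\le b\le K$. Then:*

*i. $\gamma_2(\mathcal Q)^2\le d$.*

*ii. If $\mathcal M$ is $(\varepsilon,0)$-differentially private and has $(a,\beta)$-per-query accuracy for $\mathcal Q$, then*
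$$2a+1\ge\min\Big\{n,\ \frac{d\ln K}{6\varepsilon}\Big\}.$$

*Proof of i.* Take $u_q=e_q$, and let $v_x$ be the column of $x$, which has at most $d$ ones. ∎

*Proof of ii.* Let $m=\lfloor2a\rfloor+1$. We may assume $m\le n$. Let $D_x$ consist of $m$ copies of $x$ followed by all-zero rows. Choose $X$ uniformly from $\{1,\dots,K\}^d$ and let $Y=\mathcal M(D_X)$.

By Lemma 2.2, each $\mathcal M(D_x)$ has density at most $e^{m\varepsilon}$ with respect to $\mathcal M(D_0)$. So the mutual information, in nats, satisfies $I(X;Y)\le m\varepsilon$.

Estimate $X_i$ by the value $b$ for which $q_{i,b}$ receives the largest answer. Since $m>2a$, the estimate is correct whenever all $K$ answers for attribute $i$ have error at most $a$. This fails with probability at most $K\beta\le1/4$. The $X_i$ are independent, so Fano's inequality gives
$$I(X;Y)\ge\sum_{i=1}^dI(X_i;Y)\ge d\Big(\ln K-\mathrm H(1/4)-\tfrac14\ln(K-1)\Big)\ge\frac{d\ln K}6.$$
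Here $\mathrm H(1/4)<0.563$ is the binary entropy. The last inequality is checked directly for $K=2$, and for $K\ge3$ it follows from $\frac7{12}\ln K>0.563$. Since $2a+1\ge m$, the claim follows. ∎

For fixed $\varepsilon$, $\delta$ and $\beta$, this family has per-query error $O(\sqrt d)$ under approximate privacy and, on large datasets, $\Omega(d)$ under pure privacy. So the exponent 2 in Corollary 6.2 is optimal.

The same family shows that integrality is necessary. Suppose the queries take values in $\{0,1/p,\dots,1\}$. Applying Theorem 4.1 to $p\cdot\mathcal Q$ gives per-query error $O(p\,\gamma_2(\mathcal Q)^2\log(1/\beta)/\varepsilon)$. Conversely, take $d=p^2$ in Theorem 6.3 and divide every query by $p$. The resulting family has $\gamma_2\le1$, yet for large $p$ and $n$ it requires error $\Omega(p\log(1/\beta)/\varepsilon)$. Thus the factor $p$ is optimal, and no function of $\gamma_2$ bounds the purely private error of real-valued queries.
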